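\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Why Do Shallow Networks Need Many Neurons\\ to Approximate the Maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran, Reichman and Valiant proved that a depth 3 ReLU network with exponentially bounded weights needs width greater than $d^2/5$ to approximate the maximum of $d$ uniform inputs to inverse polynomial $L_2$ accuracy. They derived this from a depth 2 lower bound, which they proved by Fourier analysis. We give one short, elementary proof of both theorems. Three finite differences turn the maximum into a small nonnegative bump. One more difference per neuron annihilates a depth 2 network, and the steps can be chosen so that the resulting copies of the bump never cancel. The proof needs no bound on the weights and no growth condition on the activation, so both assumptions can be dropped.
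\end{abstract}

\section{Introduction}

A basic goal of deep learning theory is to explain what an additional layer buys. Strong separations between depths are known \cite{ES,Dan,Tel}, but their targets were mostly designed for the purpose. Lower bounds for functions in everyday use are rarer, and for such functions one would like an explanation about as simple as the function itself.

We consider the maximum,
\[
    f_d(\bx):=\max\{x_1,\ldots,x_d\}.
\]
Safran, Reichman and Valiant \cite{SRV} showed that approximating $f_d$ on $[0,1]^d$ at depth 3 takes width $\Theta(d^2)$, which separates depth 3 from depth 5. The main theorem here is the lower bound \cite[Thm.~4.3]{SRV}. It rests on a lower bound for depth 2 networks with general activations \cite[Thm.~4.2]{SRV}, which separates depth 2 from depth 3. We prove both from first principles and with fewer hypotheses; see Table~\ref{tbl}.

\begin{table}[ht]
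\centering
\caption{Lower bounds on the squared error of approximating $f_d$ on $[0,1]^d$. Ours hold for all $d\ge11$, $\ell\ge1$ and real weights. An asterisk marks a polynomial growth condition on the activation, and a dagger marks an $\exp(O(d))$ bound on the weights. The constants $c$ are unspecified in \cite{SRV}.}
\label{tbl}
\begin{tabular}{cc|cc}
\toprule
Depth & Width at most & Error in \cite{SRV} & Error in this paper\\
\midrule
2 & $d^\ell$ & $\Omega(d^{-c\ell})$ $^{(*,\dag)}$ & $10^{-16}d^{-32\ell}$ (Thm.~\ref{thm:two})\\
3 & $d^2/5$ & $\Omega(d^{-c})$ $^{(\dag)}$ & $10^{-16}d^{-44}$ (Thm.~\ref{thm:three})\\
\bottomrule
\end{tabular}
\end{table}

We next list our contributions and discuss earlier work. Sec.~\ref{sec:prelims} fixes notation, Sec.~\ref{sec:upper} recalls the upper bounds that complete the separations, Sec.~\ref{sec:lower} presents the lower bounds, and Sec.~\ref{sec:summary} concludes. The lower bounds are proved in full in Appendix~\ref{app:lower}.

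\subsection*{Our contributions}

\begin{itemize}
\item We bound the distance from $\max\{0,p_1,p_2\}$ to any sum of $n$ ridge functions on a disk, using finite differences and the triangle inequality (Proposition~\ref{prop:plane}). This replaces the whole analytic part of \cite{SRV}: the Fourier transform of the Gaussian-weighted maximum, the asymptotics of Dawson's integral, the spectral estimate for each neuron, and the transfer from the Gaussian to the cube.

\item We reduce both lower bounds to this proposition at once, by averaging over one family of parallel disks (Thm.~\ref{thm:main}). We keep the idea of \cite{SRV} of selecting three coordinates by Mantel's theorem and linearizing the first layer by a union bound. Making the disk's position along the diagonal random as well removes their search for a sub-cube, their decomposition into convex cells, and their mean value and rescaling lemmas.

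\item As a result, the weights are unrestricted, and every neuron of the last hidden layer may have its own measurable activation.
\end{itemize}

\subsection*{Related work}

\paragraph{Computing and approximating the maximum}
The closest work is \cite{SRV}, and we know of no other proof of its two theorems. Dutta, Safran and Valiant \cite{DSV} quote them, with the weight restriction, and transfer them to the median. For \emph{exact} computation, depth 2 is insufficient already for $f_3$ \cite{MB}, whereas depth 3 suffices for every $f_d$ if the width is unlimited (see \cite{BHRSY,Zim} and the concurrent work cited there). Safran \cite{Saf} extends the graph argument of \cite{SRV} to width lower bounds with unrestricted weights, including a quadratic one at depth 3. Those bounds also concern exact computation, so they do not keep the approximation error away from zero.

\paragraph{Lower bounds for depth 2}
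The Fourier method used in \cite{SRV} goes back to Eldan and Shamir \cite{ES}. Recent depth separations cover Gaussian measure \cite{BGO} and product distributions \cite{Prod}, the latter with unrestricted parameters. Rates of approximation by arbitrary ridge functions were studied by Maiorov \cite{Mai} and Oskolkov \cite{Osk}, among others. We use none of these results.

\paragraph{Finite differences}
Two of our ingredients are classical. A product of difference operators annihilates a sum of ridge functions \cite{BP,Pin}. The bump in Lemma~\ref{lem:bump} is the Courant hat function, and that lemma is an instance of writing a box spline as a difference of truncated powers \cite{BHR}. In a related spirit, Chui, Li and Mhaskar \cite{CLM} study the inability of one hidden layer to localize, and \cite{Exact} obstructs exact ridge decompositions using a differential operator that sends the target to a point mass. The step that we have not seen elsewhere is the choice of step lengths that prevents cancellation. It is what makes our error bound polynomially, rather than exponentially, small in the width.

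\section{Preliminaries and notation}\label{sec:prelims}

\paragraph{Notation and terminology}
Write $[n]=\{1,\ldots,n\}$ and $\relu{s}=\max\{0,s\}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $B_r=\{\bp\in\R^2:\|\bp\|\le r\}$. We set
\[
    m(\bp):=\max\{0,p_1,p_2\},\qquad
    \Delta_{\bv}F(\bp):=F(\bp)-F(\bp+\bv).
\]
The operators $\Delta_{\bv}$ commute. A \emph{ridge function} has the form $\bp\mapsto\varphi(\inner{\bw,\bp})$, where $\varphi:\R\to\R$ is Lebesgue measurable. By changing $\varphi$, we can always take $\|\bw\|=1$.

\paragraph{Neural networks}
We follow the conventions of \cite{SRV}. A hidden neuron applies an activation to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. A network of \emph{depth} $L$ has $L-1$ hidden layers, and its \emph{width} is the size of the largest one. In a ReLU network every activation is $\relu{\cdot}$.

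\paragraph{Approximation error}
The error of a network $\N$ is $\E[(\N(\bx)-f_d(\bx))^2]$, which may be infinite. In the lower bounds, $\bx$ has the uniform distribution $\U$ on $[0,1]^d$. By Cauchy--Schwarz, the error is at least $(\E|\N(\bx)-f_d(\bx)|)^2$.

\section{Deep ReLU approximations}\label{sec:upper}

To make the separations self-contained, we recall the upper bounds of \cite[Thms.~3.3 and~3.4]{SRV}. They play no role in the lower bounds.

\begin{theorem}\label{thm:upper}
Let $\bx$ be a random vector in $\R^d$ with $\E\|\bx\|_\infty^2<\infty$, such that almost surely no two nonzero coordinates are equal. For every $\varepsilon>0$ and integer $L\ge1$, some ReLU network of depth $2L+1$ and width at most $12d^{1+1/(2^L-1)}$ has error at most $\varepsilon$. For $L=1$, width $d(d+1)$ suffices.
\end{theorem}

The construction is that of \cite{SRV}. Appendix~\ref{app:upper} verifies it by dominated convergence. In particular, any accuracy is attainable with width $O(d^2)$ at depth 3 and width $O(d^{4/3})$ at depth 5.

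\section{Approximation lower bounds}\label{sec:lower}

\subsection{At depth 2, the width must grow with the accuracy}

The following contains \cite[Thm.~4.2]{SRV}, with constants that do not depend on the activation.

\begin{theorem}\label{thm:two}
Let $d\ge11$ and $\ell\ge1$. Every depth 2 network $\N$ with a measurable activation and width at most $d^\ell$ satisfies
\[
    \E_{\bx\sim\U}\left[(\N(\bx)-f_d(\bx))^2\right]>10^{-16}d^{-32\ell}.
\]
\end{theorem}

The obstruction is already present in the plane, near a point where three inputs tie.

\begin{proposition}\label{prop:plane}
If $R:\R^2\to\R$ is a sum of $n\ge1$ ridge functions, then for every $r>0$,
\[
    \int_{B_r}|R-m|\ge\left(\frac{r}{18n^2}\right)^3.
\]
\end{proposition}

The proof, given in Appendix~\ref{app:plane}, first takes differences along the three creases of $m$, which leaves a small bump. It then takes a difference along the level lines of each ridge function. This removes $R$ and produces $2^n$ signed copies of the bump. We are free to choose the lengths of these $n$ steps, and we make them all advance equally in one common direction. Two copies can then overlap only if they took the same number of steps, in which case they have the same sign. Their total mass is therefore $2^n$ times that of the bump, which exactly pays for the factor $2^n$ lost in the triangle inequality.

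\subsection{At depth 3, the width must be quadratic}

The main theorem, which contains \cite[Thm.~4.3]{SRV}, is the following.

\begin{theorem}\label{thm:three}
Let $d\ge11$. Every depth 3 ReLU network $\N$ of width at most $d^2/5$ satisfies
\[
    \E_{\bx\sim\U}\left[(\N(\bx)-f_d(\bx))^2\right]>10^{-16}d^{-44}.
\]
\end{theorem}

Both theorems are special cases of a single bound.

\begin{theorem}\label{thm:main}
Let $d\ge11$, $k\le d^2/5$ and $n\ge1$. Let
\begin{equation}\label{eq:net}
    \N(\bx)=\sum_{j=1}^n\sigma_j\left(\sum_{i=1}^k a_{ji}\relu{\inner{\bw_i,\bx}+b_i}\right),
\end{equation}
with arbitrary real parameters and measurable functions $\sigma_j:\R\to\R$. Then
\[
    \E_{\bx\sim\U}|\N(\bx)-f_d(\bx)|>10^{-8}d^{-10}n^{-6}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, finds three coordinates such that no first-layer neuron has both of its two largest weights among them. We center a small disk at a random point where these three coordinates tie for the maximum. With probability at least $1/2$, no first-layer ReLU switches on the disk, and Proposition~\ref{prop:plane} applies there.

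\begin{proof}[Proof of Thms.~\ref{thm:two} and~\ref{thm:three}]
Absorb the output weights, the output bias and the biases of the last hidden layer into the $\sigma_j$. The depth 3 network then has the form \eqref{eq:net} with $n\le d^2$. Since $x_i=\relu{x_i}$ on $[0,1]^d$, the depth 2 network has this form on the cube, with $k=d\le d^2/5$ and $n\le d^\ell$. By Thm.~\ref{thm:main} and Cauchy--Schwarz, the error exceeds $10^{-16}d^{-20}n^{-12}$, which gives both bounds.
\end{proof}

\section{Summary}\label{sec:summary}

The depth 2 and depth 3 lower bounds for the maximum follow from one finite difference inequality in the plane, Mantel's theorem and a union bound. Together with Thm.~\ref{thm:upper}, this gives the $\Theta(d^2)$ bound and both depth separations of \cite{SRV} for unrestricted weights.

We have not optimized the exponents of the error, which the theorems of \cite{SRV} leave unspecified. Our planar bound gives squared error $\Omega(n^{-12})$. Their intermediate estimate \cite[Prop.~C.1]{SRV}, for bounded weights and Gaussian inputs, has the better rate $n^{-4}$ in the plane, up to logarithmic factors. It would be interesting to find the true rate for unrestricted weights. Another question is whether finite differences can yield superlinear approximation lower bounds at depth 4.

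\appendix

\section{Proofs from Sec.~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
For $\bx\in\R^q$ and $\alpha>0$, put $s_i=\sum_{j\ne i}\relu{x_j-x_i}$ and
\[
    M_\alpha(\bx)=\sum_{i=1}^q\Big(\relu{\relu{x_i}-\alpha s_i}-\relu{\relu{-x_i}-\alpha s_i}\Big).
\]
This network has depth 3 and width $q(q+1)$. Its $i$th summand has magnitude at most $|x_i|$, equals $x_i$ if $x_i$ is maximal, and otherwise vanishes for large $\alpha$. Hence $|M_\alpha(\bx)|\le\|\bx\|_1$, and $M_\alpha(\bx)=f_q(\bx)$ for all large $\alpha$ if $\bx$ has no nonzero ties.

Let $\beta=1/(2^L-1)$ and $q_i=d^{2^{i-1}\beta}$. In round $i=1,\ldots,L$, split the current values into as few batches of size at most $\lceil q_i\rceil$ as possible, and apply $M_\alpha$ to each. Round $i$ has at most $\lceil d/(q_1\cdots q_i)\rceil=\lceil d^{1-(2^i-1)\beta}\rceil$ batches, so the last round has one. The width of round $i$ is at most
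\[
    2d^{1-(2^i-1)\beta}\cdot2q_i\cdot3q_i=12d^{1+\beta},
\]
and it is $d(d+1)$ when $L=1$. Merging consecutive affine maps gives depth $2L+1$. Almost surely, the output equals $f_d(\bx)$ for all large $\alpha$. No round increases the $\ell_1$ norm, so the squared difference from $f_d(\bx)$ is at most $(d+1)^2\|\bx\|_\infty^2$. By dominated convergence, the error tends to zero as $\alpha\to\infty$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

We begin by turning the maximum into a bump.

\begin{lemma}\label{lem:bump}
For $h>0$, let $A=\Delta_{(h,0)}\Delta_{(0,h)}\Delta_{(-h,-h)}$ and $g=-Am$. Then
\[
    g(\bp)=\relu{h-\max\{|p_1|,|p_2|,|p_1-p_2|\}}.
\]
In particular, $g\ge0$, $\int g=h^3$, and $g(\bp)=0$ unless $\|\bp\|<3h/2$.
\end{lemma}

\begin{proof}
Let $\bx=(p_1,p_2,0)$, and let $\eta$ range over $\{0,1\}^3$, with $|\eta|=\eta_1+\eta_2+\eta_3$. Expanding $A$ gives
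\[
    Am(\bp)=\sum_\eta(-1)^{|\eta|}\big(f_3(\bx+h\eta)-h\eta_3\big)=\sum_\eta(-1)^{|\eta|}f_3(\bx+h\eta).
\]
With $c=\min_ix_i$, we have
\[
    f_3(\bx+h\eta)=c+\int_c^\infty\Big(1-\prod_{i=1}^3\mathbf{1}\{x_i+h\eta_i\le s\}\Big)\,ds.
\]
In the alternating sum, the terms that do not depend on $\eta$ cancel, and the rest factors:
\[
    g(\bp)=\int_c^\infty\prod_{i=1}^3\mathbf{1}\{x_i\le s<x_i+h\}\,ds=\relu{h+\min_ix_i-\max_ix_i}.
\]
This is the stated formula. The graph of $g$ is a pyramid of height $h$ over a hexagon of area $3h^2$ contained in $[-h,h]^2$, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Write $R(\bp)=\sum_{j=1}^n\varphi_j(\inner{\bw_j,\bp})$ with $\|\bw_j\|=1$. Take $h=r/(9n^2)$ in Lemma~\ref{lem:bump}, so that $3h/2\le r/6$.

\emph{The steps.} The lines $\R\bw_j$ cut the plane into at most $2n$ sectors. Let $\bu$ be the unit vector bisecting the widest one. It makes an angle of at least $\pi/(2n)$ with every line. Thus a unit vector $\bw_j^\perp$ orthogonal to $\bw_j$ satisfies $|\inner{\bu,\bw_j^\perp}|\ge\sin(\pi/(2n))\ge1/n$. Setting $\bv_j=3h\,\bw_j^\perp/\inner{\bu,\bw_j^\perp}$, we have
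\[
    \inner{\bw_j,\bv_j}=0,\qquad\inner{\bu,\bv_j}=3h,\qquad\|\bv_j\|\le3nh.
\]
For $S\subseteq[n]$, let $\bv_S=\sum_{j\in S}\bv_j$, so that $\|\bv_S\|\le3n^2h=r/3$. Let $T=\Delta_{\bv_1}\cdots\Delta_{\bv_n}$.

\emph{The bump survives.} We have
\[
    Tg(\bp)=\sum_{S\subseteq[n]}(-1)^{|S|}g(\bp+\bv_S).
\]
If the term indexed by $S$ is nonzero, then $\|\bp+\bv_S\|<3h/2$. This implies
\[
    \bp\in B_{r/2}\qquad\text{and}\qquad\big|\inner{\bu,\bp}+3h|S|\big|<3h/2.
\]
For a given $\bp$, at most one integer $|S|$ satisfies the last inequality. So all nonzero terms at $\bp$ have the same sign, and
\begin{equation}\label{eq:survives}
    \int_{B_{r/2}}|Tg|=\sum_{S\subseteq[n]}\int_{\R^2}g(\bp+\bv_S)\,d\bp=2^nh^3.
\end{equation}

\emph{The ridge functions vanish.} The operator $\Delta_{\bv_j}$ annihilates the $j$th summand of $R$. Hence $TR=0$, and $Tg=TA(R-m)$. The right-hand side is a signed sum of $2^{n+3}$ translates of $R-m$, each by a vector of length at most $r/3+\sqrt2h\le r/2$. By the triangle inequality,
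\begin{equation}\label{eq:vanish}
    \int_{B_{r/2}}|Tg|\le2^{n+3}\int_{B_r}|R-m|.
\end{equation}
Comparing \eqref{eq:survives} and \eqref{eq:vanish} gives $\int_{B_r}|R-m|\ge(h/2)^3$, as claimed.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that every $\bw_i$ is nonzero, since constant neurons can be absorbed into the $\sigma_j$.

\emph{Three coordinates.} For each $\bw_i$, mark the pair of coordinates holding its two largest entries in absolute value, breaking ties arbitrarily. As $d\ge11$, at least $\binom d2-d^2/5>d^2/4$ pairs remain unmarked. By Mantel's theorem (Thm.~\ref{thm:mantel}), some triple contains no marked pair. By symmetry, we may take it to be $\{1,2,3\}$.

\emph{A family of disks.} Let $r=1/(6d^3)$ and
\[
    Z=\left[1-\tfrac2d,\,1-\tfrac1d\right]\times\left[0,\,1-\tfrac2d\right]^{d-3}.
\]
Every side of this box has length at least $1/d$, and its volume is at least $\frac1d\big(1+\frac2{d-2}\big)^{-(d-2)}\ge\frac1{e^2d}>\frac1{8d}$. For $\bz=(t,y_4,\ldots,y_d)\in Z$ and $\bp\in B_r$, put
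\[
    \bx(\bz,\bp)=(t+p_1,\;t+p_2,\;t,\;y_4,\ldots,y_d)\in[0,1]^d.
\]
This linear map is injective and preserves volume. Since every $y_l\le t$, we have
\begin{equation}\label{eq:slice}
    f_d(\bx(\bz,\bp))=t+m(\bp).
\end{equation}

\emph{Most disks meet no first-layer switch.} Fix a first-layer neuron with weights $\bw=(w_1,\ldots,w_d)$ and bias $b$, and let $M=\|\bw\|_\infty>0$. Its input at $\bx(\bz,\bp)$ is $\lambda(\bz)+w_1p_1+w_2p_2$, where
\[
    \lambda(\bz)=(w_1+w_2+w_3)\,t+\sum_{l\ge4}w_ly_l+b.
\]
Some variable in $\lambda$ has a coefficient of magnitude at least $M/3$. Indeed, suppose that $|w_l|<M/3$ for all $l\ge4$. The neuron's marked pair contains such an index, so all entries of $\bw$ except the largest have magnitude below $M/3$. The largest is then one of $w_1,w_2,w_3$, and so $|w_1+w_2+w_3|>M/3$.

Draw $\bz$ uniformly from $Z$, and condition on all its coordinates except that variable. The event $|\lambda(\bz)|\le2Mr$ confines the variable to an interval of length at most $12r$, so it has probability at most $12rd=2/d^2$. Outside this event, the neuron's input has constant sign for $\bp\in B_r$, because $|w_1p_1+w_2p_2|\le2Mr$. Its output is then affine in $\bp$ on $B_r$. By a union bound over the $k\le d^2/5$ neurons, this holds for the entire first layer for all $\bz$ in a set $Z'\subseteq Z$ of at least half the volume of $Z$.

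\emph{Averaging.} For $\bz\in Z'$, Eq.~\eqref{eq:net} shows that $\bp\mapsto\N(\bx(\bz,\bp))-t$ agrees on $B_r$ with a sum of $n$ ridge functions, the constant $t$ being absorbed into one of them. By Eq.~\eqref{eq:slice}, Tonelli's theorem and Proposition~\ref{prop:plane},
\begin{align*}
    \int_{[0,1]^d}|\N-f_d|
    &\ge\int_{Z'}\int_{B_r}\big|\N(\bx(\bz,\bp))-t-m(\bp)\big|\,d\bp\,d\bz\\
    &\ge\frac1{16d}\left(\frac1{108\,d^3n^2}\right)^3>10^{-8}d^{-10}n^{-6}.\qedhere
\end{align*}
\end{proof}

\section{Technical lemmas}

We include the standard proof of the one combinatorial fact used above.

\begin{theorem}[Mantel]\label{thm:mantel}
A triangle-free graph on $d$ vertices has at most $d^2/4$ edges.
\end{theorem}

\begin{proof}
Take a vertex of maximum degree $D$. No two of its $D$ neighbors are adjacent, so every edge meets one of the other $d-D$ vertices. Hence there are at most $D(d-D)\le d^2/4$ edges.
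\end{proof}

\end{document}
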